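# The Query Complexity Of Sampling From Non-Smooth, Non-Logconcave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many value and subgradient queries are needed to sample from a non-smooth, non-logconcave density. If the potential is $G$-Lipschitz and $K$-semi-convex and the target has Poincaré constant $C_P$, the optimal number from a warm start is
$$G\sqrt{C_P}+G\,C_P\min\{\sqrt K,\,G\}.$$
The upper bound is attained by an explicit billiard in the epigraph of the potential, at a cost polylogarithmic in the accuracy. The lower bound holds for all randomized algorithms. A one-sided Lipschitz condition therefore reduces the dependence on the size of the subgradients from quadratic to linear. For semi-convex potentials with linearly growing subgradients that are strongly convex at infinity, the optimal dependence on the dimension from a warm start is $\sqrt d$.

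## 1. Introduction

Sparsity priors, robust losses and mixture models lead to targets $\pi\propto e^{-u}$ on $\mathbb R^d$ whose potential is neither differentiable nor convex. Johnston, Lytras, Makras and Sabanis [1] showed that the subgradient unadjusted Langevin algorithm retains a polynomial rate on such targets if $u$ is semi-convex, that is, if its subgradients are one-sided Lipschitz. They propose this condition as a substitute for smoothness.

Their result does not say whether semi-convexity makes the sampling problem easier or only the analysis. The best dimension-free guarantee known to us for $G$-Lipschitz potentials is $\tilde O(G^2C_P)$ queries [7], and it makes no use of the condition. We therefore ask:

*How much does a one-sided Lipschitz condition reduce the cost of non-smooth, non-logconcave sampling, and which algorithm achieves the full reduction?*

We show that the optimal cost from a warm start is, up to logarithms,
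$$\mathcal Q:=G\sqrt{C_P\,(1+K_*C_P)},\qquad K_*:=\min\{K,G^2\}.\tag{1}$$
In the non-convex range $1/C_P\le K\le G^2$ this is of order $G\sqrt K\,C_P$. Semi-convexity thus saves a factor $G/\sqrt K$, and no algorithm saves more.

### 1.1. Related literature

#### 1.1.1. Smooth potentials

Well-conditioned, smooth, strongly logconcave targets can be sampled to high accuracy from a warm start with $\tilde O(d^{1/4})$ queries [9]. At constant accuracy $d^{o(1)}$ queries suffice [10]. The query complexity of smooth targets under a log-Sobolev inequality is studied in [11].

#### 1.1.2. Non-smooth potentials

**(A) Subgradient Langevin algorithms.** Convex potentials are treated in [2, 3] and non-convex ones in [1, 4]. These schemes are biased, and their guarantees are polynomial in the inverse accuracy.

**(B) Proximal methods.** The proximal sampler [5] was implemented with a cost quadratic in $G$ by Gopi, Lee and Liu [6] for regularized convex potentials, and by Fan, Yuan and Chen [7] under functional inequalities. Moreau-Yosida schemes such as [8] use a proximal oracle, which is stronger than ours. For finding stationary points of semi-convex functions, the optimal cost is quadratic in $G$ [12].

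#### 1.1.3. Kinetic samplers

For smooth potentials with Hessian at least $-K$, Cao, Lu and Wang [13] obtained the relaxation time $\sqrt{C_P}+\sqrt K\,C_P$ for underdamped Langevin dynamics. See [14] for piecewise deterministic processes and [15] for billiards in convex domains. These continuous-time results are the closest precursors of our contraction estimate, whose test function is the one used in $L^2$ hypocoercivity [16].

Our algorithm combines several known devices:

- lifting and reflection, from slice sampling [17] and the exponential epigraph lifting of [18];
- Poisson-timed bounces along explicit flights [19, 20];
- resampling of the normal velocity [21];
- sphere tracing [22].

Hiding a mode is a standard route to lower bounds, see [23].

### 1.2. Summary of contributions and comparison with literature

- We give a sampler that uses $\tilde O(\mathcal Q)$ queries for every $K\in[0,\infty]$ (Theorem 1).
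- We prove that $\tilde\Omega(\mathcal Q)$ queries are necessary (Theorem 2). The cost $G/\sqrt K$ of non-smoothness and the cost $KC_P$ of non-convexity multiply.
- For the class of [1], we show that the optimal warm-start dependence on the dimension is $\sqrt d$, and that it must be multiplied by a factor exponential in the non-convexity (Theorem 3).

| Class | Start | Earlier upper bound | Our upper bound | Our lower bound |
|---|---|---|---|---|
| Lipschitz, $1/C_P\le K\le G^2$ | warm | $G^2C_P$ [7] | $G\sqrt K\,C_P$ | $G\sqrt K\,C_P$ |
| Lipschitz only | warm | $G^2C_P$ [7] | $G^2C_P$ | $G^2C_P$ |
| Class of [1] | warm | | $e^{KR^2/8}\sqrt d$ | $e^{cKR^2}\sqrt d$ |
| Class of [1] | cold | $e^{O(KR^2)}d^4\epsilon^{-4}$ in $W_1$ [1] | $d+e^{KR^2/8}\sqrt d$ | $e^{cKR^2}\sqrt d$ |

*Table 1. Query counts up to logarithms. The last two rows also omit polynomial factors in the class parameters.*

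### 1.3. Notation

The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. We write $\gamma$ for the standard Gaussian measure, $B_r$ for the centred ball of radius $r$, and $t_\pm=\max\{\pm t,0\}$. Matrices carry the Hilbert-Schmidt norm. The inverse temperature of [1] is absorbed into $u$.

## 2. The Non-Convex Setting

### 2.1. Subgradients and queries

A function $f$ is $K$-semi-convex if $f+\frac K2|\cdot|^2$ is convex. The value $K=\infty$ imposes no condition.

A *query* at $x$ returns $f(x)$ and one vector $h(x)$. For $K<\infty$, $h$ is a Borel selection of the subdifferential. For $K=\infty$, it is a Borel map that equals $\nabla f$ wherever the gradient exists and is bounded by the Lipschitz constant.

Algorithms may be adaptive and randomized, and they know the constants in the assumptions. They must succeed for every admissible potential, selection $h$ and initial law.

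### 2.2. Assumptions

**A1.** $u(x)=\frac{\omega^2}{2}|x|^2+f(x)$, where $\omega\ge0$ and $f$ is $G$-Lipschitz.

**A2.** $f$ is $K$-semi-convex for some $K\in[0,\infty]$.

**A3.** $\operatorname{Var}_\pi\psi\le C_P\int|\nabla\psi|^2d\pi$ for all bounded Lipschitz $\psi$, and $G^2C_P\ge1$.

The last inequality can always be arranged by enlarging $G$. If $\omega=0$, integration by parts gives $d=\mathbb E_\pi\langle x-\mathbb E_\pi x,\nabla u\rangle\le G\sqrt{dC_P}$, so that
$$d\le G^2C_P.\tag{2}$$

**A4.** The algorithm receives a point $\theta_0$ whose law is at most $M\pi$.

The following alternative to A1–A3 is the class studied in [1]. Under it, queries are made to $u$.

**A5.** The potential $u$ is $K$-semi-convex with $K<\infty$. For some $m,L,\mu,R>0$, its subgradients satisfy
$$|h(x)|\le m+L|x|,\qquad \langle h(x)-h(x'),x-x'\rangle\ge\mu|x-x'|^2\ \text{ if }|x-x'|\ge R.$$

## 3. Main Results

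The sampler moves a particle with position $X=(x,y)\in\mathbb R^d\times\mathbb R$ and velocity $V=(v,w)$ above the graph of $f/(2G)$. Its depth below the graph and the downward normal are
$$D(X)=f(x)-2Gy,\qquad n(X)=(h(x),-2G),\qquad \hat n=n/|n|.$$
Note that $2G\le|n|\le3G$. The particle has two kinds of motion.

- A *flight* solves $\ddot x=-\omega^2x$, $\ddot y=-2G$. It is explicit and needs no query.
- A *kick* replaces $V$ by $V-(\langle\hat n,V\rangle+S)\hat n$, where $S$ is a fresh variable with density $se^{-s^2/2}$ on $(0,\infty)$.

For an accuracy $\epsilon\in(0,1/4]$ and large absolute constants $C_1\ll C_2$, set
$$A=d(1+\omega^2C_P)+G^2C_P,\qquad \ell=\log(2AM/\epsilon),\qquad T=(K_*+1/C_P)^{-1/2},$$
$$J=\lceil C_1\ell\,C_P/T^2\rceil,\qquad B=C_2G\sqrt\ell,\qquad \kappa=\begin{cases}e^{C_1\ell},&K\le G^2,\\ 2,&K>G^2.\end{cases}$$

**Epigraph Billiard Sampler (EBS).** Draw $s$ from the density $q(s)=(1-1/\kappa)e^{s-\kappa s_+}$ and set $X=(\theta_0,(f(\theta_0)-s)/(2G))$. Perform the following round $J$ times, then output $x$.

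1. Draw $V\sim\gamma$ and an exponential round length $\tau$ with mean $T$. Query at $x$.
2. Fly for time $(-D(X)-1/\kappa)_+/B+E/(\kappa B)$, where $E$ is a fresh standard exponential. If the time spent in the round reaches $\tau$ first, stop there and end the round.
3. Query at $x$. If $D(X)>0$, kick with probability $\min\{1,\langle n,V\rangle_+/B\}$. Return to step 2.

Each query is accompanied by $O(d)$ elementary operations.

### 3.1. Theoretical guarantees

**Theorem 1.** *Under A1–A4, the output of EBS is within $\epsilon$ of $\pi$ in total variation, and the expected number of queries is at most $C\mathcal Q\,\ell^5$.*

When $\omega=0$, (2) removes the dimension even from the logarithm.

**Theorem 2.** *Let $K\in[0,\infty]$ and $G^2C_P\ge C$. There is a dimension in which every algorithm that reaches total variation error $1/4$ under A1–A4, with $\omega=0$ and $M=8$, makes at least*
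$$c\,\mathcal Q/\log^3(2+K_*C_P)$$
*expected queries on some admissible potential. This remains true if the algorithm knows the initial law.*

**Corollary 1.** *For Lipschitz potentials and a warm start, the minimax number of queries is, up to logarithms,*
$$G\sqrt{C_P}\ \text{ if }K\le 1/C_P,\qquad G\sqrt K\,C_P\ \text{ if }1/C_P\le K\le G^2,\qquad G^2C_P\ \text{ if }K\ge G^2.$$

From here on, $c_*$ denotes a quantity bounded by a polynomial in $m,L,K,R,1/\mu$.

**Theorem 3.** *Consider the class A5.*

*(i) Under A4, error $\epsilon$ in total variation and in $W_2$ can be reached with $c_*e^{KR^2/8}\sqrt d\,\log^6(2dM/\epsilon)$ expected queries.*

*(ii) Without a warm start, $c_*\big(d+e^{KR^2/8}\sqrt d\big)\log^6(2d/\epsilon)$ expected queries suffice.*

*(iii) There are absolute values of $m,L,\mu,K$ such that, for all $R\ge C$ and $d\ge CR^6$, total variation error $1/4$ requires $c\,e^{cKR^2}\sqrt d$ expected queries, even under A4 with $M=8$.*

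The three theorems are proved in Appendix E.

### 3.2. Overview of proof techniques

Adding $\frac K2|x-z|^2$ would make $f$ convex, but it would create gradients of size $\sqrt{Kd}$, which may far exceed $G$. We work directly in the non-convex epigraph.

- A continuous-time version of EBS preserves a measure whose $x$-marginal is exactly $\pi$ (Lemma 1).
- The lifted potential has curvature as low as $-\kappa K$, but only below the graph. Integration by parts in the vertical variable removes the factor $\kappa$ from Bochner's formula (Lemma 3). Each round then contracts the $\chi^2$ divergence by a factor $1-cT^2/C_P$, up to a negligible error (Proposition 1).
- The vertical impulse of the kicks must balance gravity, so a round contains $\tilde O(GT)$ kicks. Locating them costs polylogarithmically many queries per kick (Lemmata 4 and 5).
- For the lower bound, we build a polytope with $kN$ facets such that removing any one facet adds a fraction of order $1/N$ of its mass. We plant a well of depth about $\log N$ behind one facet. The Poincaré constant is then $O(N)$, while each query tests only one of the $kN$ facets (Lemmata 6 and 7).

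## 4. Examples

### 4.1. Gaussian mixture with a Laplace prior

Take components $\mathcal N(m_j,\sigma^2I)$ with $|m_j|\le\rho$, multiplied by $e^{-\alpha|x|_1}$. Then A1 and A2 hold with $\omega=1/\sigma$, $G=\rho/\sigma^2+\alpha\sqrt d$ and $K=\rho^2/\sigma^4$. The monotonicity condition in A5 holds with $\mu=1/(2\sigma^2)$ and $R=4\rho$, so $C_P$ is bounded independently of $d$ by (12) below. From a warm start EBS uses $\tilde O(\sqrt d)$ queries, whereas $G^2C_P$ is of order $d$.

### 4.2. Robust regression with the SCAD penalty

Let $u(x)=\frac{\omega^2}2|x|^2+|b-\mathsf Xx|_1+P(x)$. Here $\mathsf X$ has $n_0$ rows and $P$ is the SCAD penalty with level $\alpha$ and shape $a>2$. Then $G=\sqrt{n_0}\,\|\mathsf X\|_{\rm op}+\alpha\sqrt d$, while $K=1/(a-1)$ does not depend on the data. Theorem 1 is linear in $G$ and requires no proximal map.

## 5. Conclusion and discussion

Semi-convexity changes the complexity of non-smooth sampling, and (1) measures the change over the whole range of $K$.

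The sharp statements concern warm starts, and we do not claim that the additive term $d$ in Theorem 3(ii) is necessary. We have not determined the best constant in the exponent of Theorem 3. Finally, EBS uses function values, which the algorithm of [1] does not. We do not know whether subgradients alone can attain (1).

## A. The auxiliary process and its invariant measure

Appendices A–C assume A1, A2, A4 and $G^2C_P\ge1$. With Theorem 3 in view, they use only the following weakening of A3:
$$\operatorname{Var}_\pi\psi\le C_P\int|\nabla\psi|^2d\pi+\zeta\|\psi\|_\infty^2,\qquad \zeta\le\frac{\epsilon^2}{4M^2}.\tag{3}$$
The parameters satisfy
$$2^{-1/2}\le GT\le\sqrt A,\qquad 1\le C_P/T^2\le2A,\qquad JGT\asymp\ell\mathcal Q.$$

Define
$$U_0=\tfrac{\omega^2}2|x|^2+2Gy,\qquad W=\kappa D_+,\qquad U=U_0+W,\qquad \Pi\propto e^{-U},\qquad \mathbf m=\Pi\otimes\gamma.$$
Since $U=u(x)-D+\kappa D_+$, the variables $x$ and $D$ are independent under $\Pi$, with laws $\pi$ and $q$. In particular,
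$$\Pi(D>s)=\kappa^{-1}e^{-(\kappa-1)s},\qquad s\ge0.\tag{4}$$
Unmarked norms and inner products of functions are those of $L^2(\mathbf m)$.

Let $\lambda^\pm=\kappa\mathbf 1_{\{D>0\}}\langle n,V\rangle_\pm$. The *ideal process* follows flights and is kicked at rate $\lambda^+$. An *ideal round* draws $V\sim\gamma$ and runs this process for an independent exponential time $\tau$ with mean $T$.

**Lemma 1.** *Started from $\mathbf m$, the ideal process is non-explosive and stationary. Hence a law bounded by $M\mathbf m$ remains so.*

*Proof.* Let $\mathsf S_t$ transport measures along flights with killing at rate $\lambda^+$, and let $\mathsf K$ be the kick kernel. Under the measure $\lambda^+\mathbf m$, the normal velocity has conditional density $se^{-s^2/2}$ on $(0,\infty)$. Therefore $(\lambda^+\mathbf m)\mathsf K=\lambda^-\mathbf m$.

Flights preserve the measure $e^{-U_0-|V|^2/2}dX\,dV$. By the theorems of Rademacher and Fubini, almost every flight $(z_s)_{s\le t}$ satisfies $\frac d{ds}W(z_s)=\lambda^+(z_s)-\lambda^-(z_s)$ for almost every $s$. With $\Lambda_s=\int_s^t\lambda^+(z_r)dr$, it follows that
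$$e^{-W(z_t)}=e^{-W(z_0)-\Lambda_0}+\int_0^t\lambda^-(z_s)e^{-W(z_s)-\Lambda_s}ds.$$
In terms of measures, $\mathbf m=\mathsf S_t\mathbf m+\int_0^t\mathsf S_{t-s}(\lambda^-\mathbf m)\,ds$.

Let $\nu^k_t$ be the law at time $t$ restricted to paths with at most $k$ kicks, and put $\nu^{-1}_t=0$. Decomposing at the last kick gives
$$\nu_t^{k+1}=\mathsf S_t\mathbf m+\int_0^t\mathsf S_{t-s}\big((\lambda^+\nu^k_s)\mathsf K\big)ds.$$
By induction $\nu_t^k\le\mathbf m$. The expected number of kicks by time $t$ is thus at most $t\int\lambda^+d\mathbf m<\infty$. So there is no explosion, and the probability measure $\lim_k\nu^k_t\le\mathbf m$ equals $\mathbf m$. ∎

**Lemma 2.** *Every bounded $\psi\in H^1(\Pi)$ satisfies $\operatorname{Var}_\Pi\psi\le3C_P\|\nabla\psi\|^2+\zeta\|\psi\|_\infty^2$.*

*Proof.* By approximation we may take $\psi$ Lipschitz. Hardy's inequality on each half-line shows that $q$ has Poincaré constant at most $4$. Apply the tensorization of variance under $\pi\otimes q$ to $\psi(x,(f(x)-s)/(2G))$. Its squared $x$-gradient is at most $\frac54|\nabla\psi|^2$, and its squared $s$-derivative is at most $|\nabla\psi|^2/(4G^2)$. Conclude with (3) and $G^{-2}\le C_P$. ∎

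## B. Contraction estimates

Let $\mathcal L=\Delta-\nabla U\cdot\nabla$ and $\mathcal N(\phi)^2=\|\mathcal L\phi\|^2+T^{-2}\|\nabla\phi\|^2$.

**Lemma 3.** *Every $\phi\in C_c^\infty(\mathbb R^{d+1})$ satisfies $\|\nabla^2\phi\|\le C\mathcal N(\phi)$. Moreover,*
$$\|\nabla W\cdot\nabla\phi\|_{L^1}\le C\sqrt{A/\kappa}\;\mathcal N(\phi)\ \text{ if }K\le G^2,\qquad \|\nabla W\cdot\nabla\phi\|\le C\mathcal N(\phi)\ \text{ if }K>G^2.$$

*Proof.* **Case $K\le G^2$.** First replace $f$ by a mollification, and $s\mapsto\kappa s_+$ by a mollification $\chi$, which is convex and nondecreasing. For the resulting smooth potential,
$$\nabla^2U\succeq-K\chi'(D)I,\qquad \partial_yU=2G(1-\chi'(D)).$$
The second identity and an integration by parts in $y$ give
$$\int\chi'(D)|\nabla\phi|^2d\Pi=\|\nabla\phi\|^2-\frac1{2G}\int\partial_y|\nabla\phi|^2d\Pi\le\|\nabla\phi\|^2+\frac1G\|\nabla\phi\|\,\|\nabla^2\phi\|.$$
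Bochner's formula reads $\|\mathcal L\phi\|^2=\|\nabla^2\phi\|^2+\int\nabla\phi\cdot\nabla^2U\,\nabla\phi\,d\Pi$. Hence
$$\|\nabla^2\phi\|^2\le\|\mathcal L\phi\|^2+K\|\nabla\phi\|^2+\frac KG\|\nabla\phi\|\,\|\nabla^2\phi\|.$$
This inequality passes to the original $U$, since the smoothed potentials converge locally uniformly and their gradients converge almost everywhere and locally boundedly. As $K/G\le\sqrt K\le1/T$, we obtain $\|\nabla^2\phi\|\le2\mathcal N(\phi)$.

Next, almost everywhere,
$$\nabla W\cdot\nabla\phi=\mathbf 1_{\{D>0\}}\big(\Delta\phi-\mathcal L\phi-\nabla U_0\cdot\nabla\phi\big).$$
The event $\{D>0\}$ has probability $1/\kappa$ and is independent of $\nabla U_0$. By Cauchy-Schwarz, the $L^1$ norm is at most
$$\kappa^{-1/2}\big(\sqrt{d+1}\,\|\nabla^2\phi\|+\|\mathcal L\phi\|+\|\nabla U_0\|\,\|\nabla\phi\|\big).$$
The identity $\mathbb E_\pi\langle x,\nabla u\rangle=d$ gives $\omega^4\mathbb E_\pi|x|^2\le2\omega^2d+G^2$. Thus $T^2\|\nabla U_0\|^2\le5A$, which proves the claim.

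**Case $K>G^2$.** Now $|\nabla W|\le6G\le6/T$, which gives the last assertion. Put $\mathcal L_0=\Delta-\nabla U_0\cdot\nabla$ and $Y=\nabla^2\phi\,\nabla\phi-(\mathcal L_0\phi)\nabla\phi$. Since $U_0$ is convex,
$$\operatorname{div}Y-\nabla U_0\cdot Y\ge|\nabla^2\phi|^2-(\mathcal L_0\phi)^2.$$
The left side has $\Pi$-integral $\int\nabla W\cdot Y\,d\Pi$, which is at most $6G\|\nabla\phi\|(\|\nabla^2\phi\|+\|\mathcal L_0\phi\|)$. Therefore
$$\|\nabla^2\phi\|\le\|\mathcal L_0\phi\|+6G\|\nabla\phi\|\le13\,\mathcal N(\phi).\qquad∎$$

**Proposition 1.** *Let $\rho\le M\Pi$, and let $\rho'$ be the position law after an ideal round started from $\rho$. Put $\eta=M\sqrt{A/\kappa}$ if $K\le G^2$, and $\eta=0$ otherwise. For an absolute $c_0\in(0,1)$,*
$$\chi^2(\rho'|\Pi)\le\chi^2(\rho|\Pi)-\frac{c_0T^2}{C_P}\big(\chi^2(\rho|\Pi)-2\zeta M^2\big)+\eta^2.$$

*Proof.* By Lemma 1 and the right-continuity of paths, the ideal process defines a strongly continuous contraction semigroup on $L^2(\mathbf m)$. Let $\mathcal A$ be its generator.

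Let $1+F_0(X)$ and $1+F(X,V)$ be the densities with respect to $\mathbf m$ at the start and at the end of the round. Both take values in $[0,M]$, and $F-T\mathcal A^*F=F_0$. Since $\langle\mathcal A^*F,F\rangle\le0$,
$$\chi^2(\rho'|\Pi)\le\|F\|^2\le\|F_0\|^2-\|F-F_0\|^2.\tag{5}$$

Take $\phi\in C_c^\infty$ and put $\Psi=V\cdot\nabla\phi(X)$ and $\xi=\langle\hat n,V\rangle$. Dynkin's formula applies to $\Psi$, since all its terms grow at most polynomially in $V$. It shows that $\Psi$ lies in the domain of $\mathcal A$, with
$$\mathcal A\Psi=\mathcal L\phi+\big(V\cdot\nabla^2\phi\,V-\Delta\phi\big)+\big(1-\xi_+(\xi+\mathbb ES)\big)\nabla W\cdot\nabla\phi.$$
The last two terms have conditional mean zero given $X$, because $\mathbb E\xi_+^2=\mathbb E\xi_+\,\mathbb ES=\frac12$. The middle term has norm $\sqrt2\,\|\nabla^2\phi\|$.

Pair the equation for $F$ with $\Psi$ and apply Lemma 3. This gives
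$$-\langle F_0,\mathcal L\phi\rangle=\langle F-F_0,\mathcal A\Psi-\Psi/T\rangle\le C\,\mathcal N(\phi)\big(\|F-F_0\|+\eta\big).\tag{6}$$
When $K\le G^2$, we estimated the last term of $\mathcal A\Psi$ in $L^1$ and used $|F-F_0|\le M$.

For locally Lipschitz $U$, the operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty$ in $L^2(\Pi)$ [24]. So (6) extends to $\phi=(T^{-2}-\mathcal L)^{-1}F_0$. For this $\phi$ the left side equals $\mathcal N(\phi)^2$, and hence
$$\mathcal N(\phi)\le C(\|F-F_0\|+\eta).\tag{7}$$
The function $T^{-2}\phi$ has mean zero and is bounded by $M$, since the resolvent is Markovian. By Lemma 2,
$$\|F_0\|^2\le2\|\mathcal L\phi\|^2+2\|T^{-2}\phi\|^2\le\frac{6C_P}{T^2}\,\mathcal N(\phi)^2+2\zeta M^2.$$
Combining this with (5) and (7) proves the proposition. ∎

## C. Simulation estimates

Construct an ideal round from a unit Poisson process of points $(t,\theta)\in(0,\infty)^2$, with a kick at time $t$ if $\theta\le\lambda^+(X_t,V_{t-})$. Call the points with $\theta\le\kappa B$ *candidates*.

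EBS can be realized with the same points and the same variables $S$. After a query at time $t$, it skips a *window* of length $(-D_t-1/\kappa)_+/B$ and then queries at the next candidate.

Throughout this appendix the round starts from a position law bounded by $M\Pi$, and $D_t$ is the depth of the ideal process. Since $X_t$ has a density, almost surely $\dot D_t=\langle n(X_t),V_t\rangle$ for almost every $t$. Call the round *good* if every kick comes from a candidate and
$$\int_0^\tau(|\dot D_t|-B)_+dt\le1/\kappa.$$

**Lemma 4.** *In a good round, EBS and the ideal process coincide. A round fails to be good with probability at most $6M\kappa GTe^{-B^2/(18G^2)}$.*

*Proof.* In a good round,
$$|D_s-D_t|\le B|s-t|+1/\kappa.\tag{8}$$
Thus $D\le0$ on every window, so no kick is skipped. Agreement follows by induction over the queries.

Under $\mathbf m$, the variable $\langle n,V\rangle$ is conditionally a centred Gaussian with variance at most $9G^2$. Hence $\mathbb E(|\dot D_t|-B)_+\le3MGe^{-B^2/(18G^2)}$. Each of the two conditions fails with probability at most $\kappa T$ times this bound. For the first, use the compensation formula; for the second, use Markov's inequality. ∎

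**Lemma 5.** *The number $Y$ of queries in a round satisfies $\mathbb E[Y\mathbf 1_{\rm good}]\le C\ell^4GT$.*

*Proof.* **Number of kicks.** Let $N$ be the number of ideal kicks. Each raises $w$ by at least $2S/3$, while flights lower $w$ at rate $2G$. By Wald's identity,
$$\tfrac23\,\mathbb ES\;\mathbb EN\le2GT+\mathbb Ew_\tau.$$
The law of $w_\tau$ is at most $M\gamma$, so $\mathbb Ew_\tau\le\sqrt{2\log M}$. Consequently $1+\mathbb EN\le C\sqrt\ell\,GT$.

**Time near the graph.** Put $I=\int_0^\tau(|D_t|+1/\kappa)^{-1}dt$. Consider the uninterrupted flight that follows a kick. Increasing $S$ by $\sigma$ moves $x$ after time $t$ by at most $\sigma tG/|n|$ and raises $y$ by $2G\sigma t/|n|$. It therefore lowers the depth by at least $3G^2\sigma t/|n|\ge G\sigma t$.

The density of $S$ is at most $1$. So, given the past, the depth after time $t$ has density at most $1/(Gt)$. The same holds for the first flight of the round, with $w_0$ in place of $S$.

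The times with $|D_t|>1$ contribute at most $T$ to $\mathbb EI$. For the remaining times, sum over flights and use the lack of memory of $\tau$:
$$\mathbb EI\le T+(1+\mathbb EN)\int_0^\infty e^{-t/T}\min\Big\{\kappa,\frac{2\log(1+\kappa)}{Gt}\Big\}dt\le C\ell^{5/2}T.\tag{9}$$

**Counting queries.** In a good round, a query at depth $-a<-2/\kappa$ opens a window of length at least $a/(2B)$. By (8), $|D|\le2a$ on this window. Unless it is cut off at $\tau$, the window contributes at least $1/(5B)$ to $I$. Windows are disjoint, so there are at most $1+5BI$ such queries.

Apart from the first query of the round, all others occur at candidates with $D\ge-2/\kappa$. We have
$$\kappa\mathbf 1_{\{D\ge-2/\kappa\}}\le\frac{3\ell}{|D|+1/\kappa}+\kappa\mathbf 1_{\{D>2\ell/\kappa\}},$$
and (4) gives $\mathbb P(D_t>2\ell/\kappa)\le Me^{-\ell}/\kappa\le1/\kappa$. The expected number of these candidates is thus at most $3\ell B\,\mathbb EI+BT$. Now apply (9). ∎

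## D. Hard instances

**Lemma 6.** *Let $u_0,\dots,u_n$ be potentials with normalizing constants $Z_j$ and laws $\pi_j$, and let $R_1,\dots,R_n$ be disjoint Borel sets. Suppose that, for each $j\ge1$,*

- *$u_j\le u_0$ and $Z_j=8Z_0$;*
- *queries to $u_j$ and $u_0$ have the same answers outside $R_j$.*

*Then $\pi_0\le8\pi_j$. An algorithm that starts from $\theta_0\sim\pi_0$ and samples each $\pi_j$ within $1/4$ in total variation makes at least $(n-2)/16$ expected queries for some $j$.*

*Proof.* The first claim is immediate. Also $\pi_j(R_j)\ge7/8$, because $\pi_j=\pi_0/8$ outside $R_j$.

Suppose the expected number of queries is at most $Q$ for every $j$. On $u_j$, with probability at least $\frac78-\frac14-\frac18=\frac12$, the algorithm stops within $8Q$ queries and outputs a point of $R_j$.

Run it on $u_0$ with the same randomness, for at most $8Q$ queries. The two runs agree until a query falls in $R_j$. So with probability at least $\frac12$, a query or the output of the run on $u_0$ lies in $R_j$. Summing over $j$ gives $8Q+1\ge n/2$. ∎

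Write $p(t)=\gamma((t,\infty))$. For $a\ge2$, $\delta\in[1/a,a]$ and an integer $k\ge1$, set
$$N=\Big\lfloor\frac1{2p(a-1/a)}\Big\rfloor\asymp ae^{a^2/2},\qquad H=\log\frac{256}{p(a+2\delta)}\asymp a^2,\qquad\Gamma=8akH.$$

**Lemma 7.** *For some $d_0\asymp a^6$, there are disjoint sets $R_j\subset\mathbb R^{kd_0}$ and functions $f_0$ and $f_{j,s}$, for $j\le kN$ and $s\in[0,1]$, continuous in $s$, with the following properties.*

*(a) $0\le f_{j,s}\le f_0\le H+\Gamma|x|$. Subgradients can be selected so that queries to $f_{j,s}$ and $f_0$ have the same answers outside $R_j$.*

*(b) $f_{j,s}$ is $\Gamma$-Lipschitz and $(4H/\delta^2)$-semi-convex. The function $f_{j,0}$ is convex, $f_{j,0}\ge H$, and $0\le f_{j,0}-f_{j,s}\le H$.*

*(c) $f_0=H$ on a convex set $P$ with $z:=\gamma(P)\ge2^{-k}$, and*
$$\int e^{-f_{j,0}}d\gamma\le\tfrac72\,ze^{-H},\qquad\int e^{-f_{j,1}}d\gamma\ge64\,ze^{-H}.$$

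*Proof.* Random sign vectors and Hoeffding's inequality provide $N$ unit vectors in $\mathbb R^{d_0}$ whose pairwise inner products are at most $1/(4a^2)$ in modulus. Place a copy of this family in each of $k$ orthogonal blocks, and call the resulting vectors $v_1,\dots,v_{kN}$.

Let $\chi$ be a $C^{1,1}$ ramp that equals $0$ up to $a+\delta$ and $1$ from $a+2\delta$ on, with $0\le\chi'\le2/\delta$ and $|\chi''|\le4/\delta^2$. Define $g_i(x)=\Gamma(\langle v_i,x\rangle-a)$ and
$$f_0=\max\{H,\max_ig_i\},\qquad f_{j,s}=\max\big\{H\big(1-s\chi(\langle v_j,x\rangle)\big),\ \max_{i\ne j}g_i\big\}.$$
Part (b) and the inequalities in (a) are immediate.

Select the subgradient of $f_0$ from the constant piece if it is active, and otherwise from the active $g_i$ of least index. Let $R_j$ be the set where $g_j$ is selected.

If $g_i$ with $i\ne j$ is selected, then $g_i$ is also active in $f_{j,s}$. If the constant piece is selected, then $\langle v_j,x\rangle\le a+H/\Gamma<a+\delta$, so the first piece of $f_{j,s}$ is active and locally equal to $H$. In both cases the answer for $f_0$ is a valid answer for $f_{j,s}$. This proves (a).

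Let $P=\{\max_ig_i\le0\}$. Let $b(t)$ be the Gaussian probability that $\langle v_i,x\rangle\le a+t$ for all $i$ in one block. Then $b(0)\ge1-Np(a)\ge\frac12$ and $z=b(0)^k$. Since $2N|p'(a)|\le|p'(a)|/p(a)\le2a$, for $t\ge0$ we have
$$b(t)\le b(0)+N|p'(a)|\,t\le b(0)e^{2at}.$$
Dropping the constraints in the block that contains $j$, we obtain
$$e^H\!\int e^{-f_{j,0}}d\gamma\le\int_0^\infty e^{-t}\,b\Big(\frac{H+t}\Gamma\Big)^{k-1}dt\le\frac{2ze^{1/4}}{1-1/(4H)}\le\frac72z.$$

Finally, $\langle v_j,x\rangle\in[a+2\delta,4a]$ with probability at least $p(a+2\delta)/2$. Given its value, each other $\langle v_i,x\rangle$ in the same block is Gaussian with mean at most $1/a$ and variance at most $1$. With probability at least $1-Np(a-1/a)\ge\frac12$, all of them are at most $a$. Including the other blocks,
$$\gamma(f_{j,1}=0)\ge z\,p(a+2\delta)/4=64ze^{-H}.\qquad∎$$

## E. Proofs of Section 3

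### Proof of Theorem 1

The initial position has law at most $M\Pi$, and ideal rounds preserve this bound by Lemma 1. Iterating Proposition 1, the $\chi^2$ divergence after $J$ ideal rounds is at most
$$Me^{-c_0C_1\ell}+2\zeta M^2+2A\eta^2/c_0\le\epsilon^2$$
when $C_1$ is large. The ideal output is therefore within $\epsilon/2$ of $\pi$.

When $C_2$ is large, Lemma 4 shows that all $J$ rounds are good outside an event of probability at most $\epsilon/(2\kappa^2)$. This proves the accuracy claim.

By Lemma 5, the event that all rounds are good contributes at most $CJ\ell^4GT\le C\mathcal Q\ell^5$ expected queries. In every case, the number of queries is at most $1+J$ plus the number of candidates. This total has $L^2$ norm at most $C\kappa BJT$. By Cauchy-Schwarz, the exceptional event contributes at most $CBJT\le C\mathcal Q\ell^{3/2}$. ∎

The proof used only (3) in place of A3. It also shows that EBS makes at most $e^{C\ell}$ expected queries from an arbitrary starting point.

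### Proof of Theorem 2

We use three standard facts.

- A Gaussian $\gamma$ conditioned on a convex set has Poincaré constant at most $1$.
- Two logconcave measures at total variation distance at most $1-c$ have Poincaré constants within a factor depending only on $c$ [25].
- Perturbing a potential by a function of oscillation $H$ multiplies its Poincaré constant by at most $e^H$ (Holley-Stroock).

Let $\beta(x)=|x|^2/2$ on $B_r$ and $\beta(x)=r|x|-r^2/2$ outside, with $r=C\sqrt d$. This function is convex, $r$-Lipschitz and at most $|x|^2/2$. We divide all normalizing constants by $\int e^{-|x|^2/2}dx$. For large $C$, the mass of $e^{-\beta}$ outside $B_r$ is then at most $10^{-4d}$.

**Case $K_*C_P\ge C_0$, for a large constant $C_0$.** Apply Lemma 7 with $\delta=1/a$ and $d=kd_0$, so that $e^H\le CN$. Put $u_0=\beta+f_0$ and $u_{j,s}=\beta+f_{j,s}$. Then
$$ze^{-H}\le Z_0\le Z_{j,0}\le4ze^{-H},\qquad Z_{j,1}\ge64ze^{-H}.\tag{10}$$
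By continuity there is $s_j$ with $Z_{j,s_j}=8Z_0$. Lemma 6 applies to $u_j:=u_{j,s_j}$, with $n=kN\ge7$.

The measure with potential $u_{j,0}$ is logconcave, and it dominates $\frac14\gamma(\cdot\,|P)$ by (10). Its Poincaré constant is therefore at most $C$. It follows that the Lipschitz, semi-convexity and Poincaré constants associated with $u_j$ are at most
$$G_1=Ca^3k,\qquad K_1=Ca^4,\qquad P_1=Cae^{a^2/2}.\tag{11}$$

Choose $k=\lfloor G/\sqrt{K_*}\rfloor\ge1$, and define $a\ge2$ by $C'a^7e^{a^2/2}=K_*C_P$ with $C'$ large. Then $K_1P_1\le KC_P$ and $G_1^2P_1\le G^2C_P$. The rescaled potentials $u_j(\sqrt{P_1/C_P}\,x)$ thus satisfy A1–A3. The number of queries is at least
$$ckN\ge c\,\frac{G}{\sqrt{K_*}}\,\frac{K_*C_P}{a^6}\ge\frac{c\,\mathcal Q}{\log^3(K_*C_P)}.$$

**Case $K_*C_P<C_0$.** Here $\mathcal Q\asymp G\sqrt{C_P}$, and convex instances suffice. Take $d=k$, $g_i=8k(x_i+3)$ and $u_0=\beta+\max\{0,\max_ig_i\}$. Obtain $u_{j,s}$ by replacing $g_j$ with $g_j-s$, for $s\ge0$, and define $R_j$ as in Lemma 7.

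Let $z=p(3)^k$. Logconcavity of $p$ gives $p(3-t)\le e^{4t}p(3)$. Hence $Z_{j,0}=Z_0\le3z$, whereas $\lim_{s\to\infty}Z_{j,s}\ge z/p(3)>24z$. So some $s_j$ gives $Z_{j,s_j}=8Z_0$.

The corresponding law is logconcave and dominates $\frac1{24}\gamma(\cdot\,|\max_ig_i\le0)$. Its Poincaré constant is at most $C$, and its potential is $Ck$-Lipschitz. Take $k=\lfloor cG\sqrt{C_P}\rfloor$, rescale, and apply Lemma 6. ∎

### Proof of Theorem 3

**(i)** Under the two convexity conditions of A5, Eberle's theorem [26, Theorem 1] gives exponential $W_1$ contraction of the Langevin semigroup at rate at least $1/C_P$, where
$$C_P:=(R^2+8/\mu)\,e^{KR^2/8}.\tag{12}$$
By reversibility, $\pi$ satisfies a Poincaré inequality with this constant. For non-smooth $u$, apply the theorem to mollifications, which satisfy the same two conditions, and pass to the limit.

*Truncation.* Normalize $u(0)=0$, and note that $\mu\le L$. Integrating along rays,
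$$\tfrac\mu2|x|^2-m|x|-LR^2\le u(x)\le m|x|+\tfrac L2|x|^2.$$
For $\vartheta\in(0,\frac14)$, let
$$r=C\Big(1+\frac m\mu+R\sqrt{L/\mu}+\sqrt{\frac{d\log(2L/\mu)+\log(1/\vartheta)}{\mu}}\Big),\qquad G_0=m+4Lr.$$
The cone $G_0(4|x|-10r)$ lies below $u$ on $B_{2r}$ and above $u$ near $\partial B_{4r}$. Let $f$ be the maximum of $u$ and the cone on $B_{4r}$, and let it equal the cone outside. Then $f$ is $4G_0$-Lipschitz, $K$-semi-convex and equal to $u$ on $B_{2r}$. One query to $u$ answers one query to $f$.

Outside $B_r$, both $u$ and $f$ are at least $\mu r|x|/4$. Moreover,
$$\int_{|x|>r}e^{-\mu r|x|/4}dx\le\mu^{-d/2}e^{-\mu r^2/8},\qquad\int e^{-u}dx\ge L^{-d/2}e^{-m^2/(2L)}.$$
So $\pi$ and $\tilde\pi\propto e^{-f}$ both give mass at most $2\vartheta$ to the complement of $B_r$. Their densities on $B_{2r}$ differ by a factor $1+O(\vartheta)$.

*Sampling the truncated law.* Apply the Poincaré inequality for $\pi$ to $\psi$ times a cutoff that equals $1$ on $B_r$ and $0$ outside $B_{2r}$. This gives
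$$\operatorname{Var}_{\tilde\pi}\psi\le8C_P\int|\nabla\psi|^2d\tilde\pi+C\vartheta(1+C_P)\|\psi\|_\infty^2.$$
Take $\vartheta=c\epsilon^2/(M^2(1+C_P))$. If $\theta_0\notin B_r$, which has probability at most $2M\vartheta$, output $0$. Otherwise the conditional law of $\theta_0$ is at most $4M\tilde\pi$, and we run EBS on $f$ with $\omega=0$ and accuracy $\epsilon/2$.

Theorem 1, in the form (3), gives the total variation claim, because $G_0\le c_*\sqrt{d\log(2dM/\epsilon)}$ and $\ell\le c_*\log(2dM/\epsilon)$.

For $W_2$, replace any output outside $B_r$ by $0$. The tail estimate at larger radii gives $\int|x|^4d\pi\le Cr^4$. A maximal coupling therefore turns a total variation error $\epsilon'$ into $W_2^2\le Cr^2\sqrt{\epsilon'}$. It suffices to take $\epsilon'=(\epsilon/(c_*dM))^C$.

**(ii)** We generate an approximate warm start. Fix a new $\vartheta$ and define $r$ as above. Put $b=K+1$ and
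$$\pi_z\propto\exp\big(-u(x)-\tfrac b2|x-z|^2\big).$$
The proximal step, which draws $z\sim\mathcal N(x,I/b)$ and then $x'\sim\pi_z$, preserves $\pi$.

*Coarse contraction.* Run stationary Langevin diffusions for $\pi_z$ and $\pi_{z'}$ with a common Brownian motion. They are well posed by [1, Appendix B]. Whenever their distance $\varrho$ is at least $R$, it satisfies $\dot\varrho\le-(b+\mu)\varrho+b|z-z'|$. Letting time tend to infinity yields a coupling whose distance is almost surely at most
$$\max\Big\{R,\ \frac{b}{b+\mu}|z-z'|\Big\}.$$
Couple the proximal chain started at $0$ with a stationary chain in this way, using common Gaussian increments. After $n_1=\lceil(1+b/\mu)\log r\rceil$ steps, they are within $R+1$ of each other with probability at least $1-2\vartheta$.

*Warmness.* If $|x-x'|\le R+1$, then $\mathcal N(x,I/b)\le M\,\mathcal N(x',I/b)$ outside a set of $\mathcal N(x,I/b)$-mass $\vartheta$, where
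$$\log M=\tfrac b2(R+1)^2+(R+1)\sqrt{2b\log(1/\vartheta)}.$$
After one more step, the chain is therefore within $3\vartheta$ in total variation of a law bounded by $4M\pi$.

*Implementation.* By the coupling, all the points $z$ lie in $B_{c_*r}$ except with probability $O(n_1\vartheta)$. We abort otherwise. Write $\pi_z\propto e^{-F_z-|x|^2/2}$, where $F_z=u+\frac K2|x|^2-b\langle z,x\rangle$ is convex.

Truncating $F_z$ by a cone as in (i) makes it convex and $c_*r$-Lipschitz. Both the original and the truncated potential are at least $|x|^2/4$ outside a ball of radius $c_*r$, so the truncation can be made at total variation cost $O(\vartheta)$.

For a convex $G$-Lipschitz $F$ with $G\ge1$, the algorithm of [6] samples $e^{-F-|x|^2/2}$ within $\vartheta$ from the origin, using $O(G^2\log^2(Gd/\vartheta))$ expected value queries. The whole chain therefore costs at most $c_*d\log^4(2d/\vartheta)$ queries.

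Now apply (i). The warm-start coupling fails with probability $O(n_1\vartheta)$. On that event EBS makes at most $e^{C\ell}$ expected queries, where $\ell\le c_*\big(\log(2d/\epsilon)+\sqrt{\log(1/\vartheta)}\big)$. Choose $\log(1/\vartheta)=c_*'\log(2d/\epsilon)$ with a sufficiently large polynomial $c_*'$. The failure event is then negligible for both the cost and the error.

**(iii)** Apply Lemma 7 with $\delta=a$ and $k=\lfloor\sqrt d/(8aH)\rfloor$. For $d\ge Ca^6$ we have $k\ge1$, $kd_0\le d/2$, $H\le d/32$ and $\Gamma\le\sqrt d$. Regard $f_{j,s}$ as a function of the first $kd_0$ coordinates of $\mathbb R^d$, and put
$$u_{j,s}=\max\big\{\tfrac14|x|^2+\tfrac d{16},\ \tfrac12|x|^2+f_{j,s}\big\}.$$
Define $u_0$ from $f_0$ in the same way.

The second branch is active whenever the unused coordinates have squared norm at least $d/4$. This event is independent of the first $kd_0$ coordinates and has Gaussian probability at least $\frac12$. Hence (10) holds with its lower bounds halved. We can again choose $s_j$ with $Z_{j,s_j}=8Z_0$, and Lemma 6 gives the lower bound
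$$ckN\ge c\sqrt d\,a^{-2}e^{a^2/2}.$$

It remains to check A5 for $u_j=u_{j,s_j}$. It is $K$-semi-convex with an absolute $K$, because $4H/a^2\le C$.

Where the second branch is active, $\frac14|x|^2+\sqrt d\,|x|\ge d/32$, so $|x|\ge\sqrt d/40$. Thus every subgradient satisfies $|h(x)|\le41|x|$.

Finally, let $x-x'=te$ with $|e|=1$ and $t\ge a$. Semi-convexity gives
$$\langle h(x)-h(x'),e\rangle\ge\frac{u_j(x)-u_j(x-ae)-u_j(x'+ae)+u_j(x')}a-Ka.$$
The function $u_{j,0}$ is $\frac12$-strongly convex, and $0\le u_{j,0}-u_j\le H$. So the right side is at least $\frac12(t-a)-2H/a-Ka$, which is at least $t/4$ once $t\ge C'a$. Taking $a=R/C'$ verifies A5 with $m=1$, $L=41$ and $\mu=1/4$, and gives the stated bound. ∎
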